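# Droplets and the exact recovery threshold in higher-order geometric community detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known exact recovery thresholds for the Geometric Hidden Community Model (GHCM) in dimension $d\ge2$ agree with that of a genie who labels each vertex knowing all other labels. We study the GHCM with observations on sets of $h\ge2$ nearby vertices, at logarithmic degree and with known locations. We allow any bounded, translation-invariant, finite-range kernel that is continuous almost everywhere (and uniformly nonsingular if $h=2$). For $d\ge2$ we determine the exact recovery threshold and attain it in time $n^{1+o(1)}$. It is the larger of the genie threshold and a second threshold caused by *droplets*, regions whose labels can be changed together without affecting the observations. The true threshold is at most twice the genie threshold. The factor two is approached as $h$ grows, and a gap already occurs for $h=3$. For distance-dependent pairwise observations there is no gap, so the Chernoff–Hellinger threshold is sharp without any witness-connectivity condition.

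## 1. Introduction

Community detection asks for the hidden labels of vertices, given noisy observations of their interactions. The theory of exact recovery rests on *local-to-global amplification* [1]: all labels can be recovered as soon as each can be recovered by a genie who knows the others. This principle gives the Chernoff–Hellinger (CH) threshold of the Stochastic Block Model [3] and the thresholds of its hypergraph versions [14, 18].

In the Geometric Hidden Community Model [9], vertices have known locations and only nearby vertices interact. Information must then travel through space, and this might fail even though the genie succeeds. Hoeneveld, Otto and Sala [12] consider communities that can be told apart only through certain *witness* communities at certain distances. They prove exact recovery when the witnesses satisfy an additional connectivity condition, and leave open whether a barrier of this kind is intrinsic. We therefore ask: *Can a shortage of witnesses prevent exact recovery when the genie succeeds, and if so, what is the true threshold?*

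We answer both questions in dimension $d\ge2$, for observations of any fixed order $h$, under the regularity assumptions of Section 2.

- **The sharp threshold.** The critical intensity is $\lambda_c=\max(\lambda_{\rm gen},\lambda_{\rm drop})$. Here $\lambda_{\rm gen}$ is the genie threshold. Below $\lambda_{\rm drop}$, holes in the point process allow $\Theta(\log n)$ nearby labels to be changed together. Both quantities have variational formulas. Above $\lambda_c$, an algorithm running in time $n^{1+o(1)}$ achieves exact recovery.

- **A factor of two.** We always have $\lambda_c\le2\lambda_{\rm gen}$. Over all orders $h$, the constant cannot be improved in any dimension $d\ge2$. Amplification already fails for some models of order three.

- **When amplification holds.** We have $\lambda_c=\lambda_{\rm gen}$ for distance-dependent pairwise observations, and for hyperedges whose law within the visibility range depends only on the labels.

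For almost everywhere continuous connectivity functions and $d\ge2$, the pairwise case settles the intermediate regime (Region B) of [12] and removes all three assumptions of that paper. It also gives the case $d\ge2$ of [9, Conjecture 2.2].

**Related Work.** Exact recovery in Euclidean random graphs was first studied by Abbe, Baccelli and Sankararaman [2]. Gaudio, Niu and Wei [11] found the threshold for two symmetric communities. Under distinctness assumptions, the CH threshold was extended to the GHCM in [9] and to distance-dependent distributions in [10]; see also [5]. Gaudio and Guan [8] removed distinctness for two communities without distance dependence, and [12] weakened it to witness connectivity. These are the closest earlier results, and all concern pairs. Amplification is known to fail for $d=1$, where empty intervals cut the circle [9]. Local measurements of several vertices on a fixed ring appear in [6].

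We use several existing ideas. They are the method of types [7], exhaustive sampling [4], clipped likelihood ratios [13], the Shannon–Gallager–Berlekamp bound [17], and the extreme-point argument for connectivity of random geometric graphs [16]. As in [3, 9, 12], we first compute an almost exact labeling and then refine it.

## 2. Model and Main Results

Fix $d\ge2$, an order $h\ge2$, a set $Z$ of $k\ge2$ labels, a prior $\pi$ with positive entries, and a $\sigma$-finite space $(\mathbb X,\mu)$ of weights. A *marked point* is a pair $(x,a)\in\mathbb R^d\times Z$. Marked points are integrated against Lebesgue measure times counting measure.

A *kernel* assigns to each $h$-tuple $\xi$ of marked points a finite measure $Q_\xi$ on $\mathbb X$, with jointly measurable density $q_\xi$. It does not depend on the order of the tuple. We write $(x,a)\zeta$ for the tuple formed by $(x,a)$ and an $(h-1)$-tuple $\zeta$.

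Put $N=\log n$ and $\theta=N^{2-h}$. We measure lengths in units of $(\log n)^{1/d}$.

**Definition 1 (GHCM of order $h$).** Let $\lambda>0$.

1. The vertices form a Poisson process of intensity $\lambda N$ on the cubic torus of volume $n/N$.
2. Each vertex $v$ independently receives a label $\sigma^*(v)\sim\pi$.
3. Each set of $h$ vertices independently receives a weight. If its marked points are $\xi$, the weight has law
$$P_\xi=\theta Q_\xi+(1-\theta Q_\xi(\mathbb X))\,\delta_\varnothing ,$$
where $\varnothing\notin\mathbb X$ means "no hyperedge".

The locations and weights are observed, and the parameters are known.

The factor $\theta$ keeps degrees logarithmic. For $h=2$ this includes the model of [10, 12]. When $\mathbb X$ is a single point, we observe a hypergraph. Let $p_\xi$ be the density of $P_\xi$ with respect to $\mu+\delta_\varnothing$. For two labelings $\xi,\xi'$ of the same locations, set $\phi_t(\xi,\xi')=\int p_\xi^tp_{\xi'}^{1-t}$.

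**Assumption 1 (Regularity).** The kernel is translation invariant, has bounded total mass, and vanishes on tuples of diameter greater than some $r<\infty$. The map $\xi\mapsto Q_\xi$ is continuous in total variation at almost every $\xi$.

**Assumption 2 (Nonsingularity, only for $h=2$).** If $h=2$, then $Q_\xi(\mathbb X)\le1$ and $\inf\phi_{1/2}>0$.

A permutation $\omega$ of $Z$ is *permissible* if it preserves $\pi$ and $Q_{\omega\xi}=Q_\xi$ for a.e. $\xi$. These permutations form a group $\Omega$. An estimator *succeeds* if it equals $\omega\circ\sigma^*$ for some $\omega\in\Omega$. It achieves *exact recovery* if it succeeds with probability $1-o(1)$. The *genie* gives each vertex its most probable label, conditionally on the observations and all other true labels.

We first describe the cost of confusing one vertex. For $t\in(0,1)$ let
$$e_t(\xi,\xi')=\begin{cases}-\log\phi_t(\xi,\xi'),&h=2,\\[2pt] \int\bigl(tq_\xi+(1-t)q_{\xi'}-q_\xi^tq_{\xi'}^{1-t}\bigr)\,d\mu,&h\ge3.\end{cases}$$
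For a density $\rho$ on $\mathbb R^d\times Z$, define
$$\mathcal K(\rho)=\int\sum_a\Bigl(\rho(x,a)\log\frac{\rho(x,a)}{\lambda\pi_a}-\rho(x,a)+\lambda\pi_a\Bigr)dx,$$
$$\mathcal E^{ab}_t(\rho)=\frac1{(h-1)!}\int e_t\bigl((0,a)\zeta,(0,b)\zeta\bigr)\,\rho^{\otimes(h-1)}(d\zeta).$$
Thus $\mathcal K$ is the large deviation cost of seeing the local density $\rho$, and $\mathcal E$ is the information that this density provides about a vertex at the origin. Set
$$I_{\rm gen}=\min_{a\ne b}\,\inf_\rho\Bigl\{\mathcal K(\rho)+\sup_{0<t<1}\mathcal E_t^{ab}(\rho)\Bigr\},\qquad \lambda_{\rm gen}=\inf\{\lambda:I_{\rm gen}>1\}.\tag{1}$$
Substituting $\lambda\rho$ for $\rho$ shows that $I_{\rm gen}/\lambda$ is nondecreasing in $\lambda$. Hence $I_{\rm gen}<1$ below $\lambda_{\rm gen}$ and $I_{\rm gen}>1$ above it.

The second obstruction involves many vertices.

**Definition 2 (Droplet).** A *droplet* is a measurable family of injective maps $\omega_x:Z_x\to Z$, where $Z_x\subseteq Z$ and $x\in\mathbb R^d$, with the following properties.

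1. Outside a bounded set, $Z_x=Z$ and $\omega_x$ is the identity.
2. On a set of positive volume, $\omega_x$ moves some label.
3. For a.e. $(x_1,\dots,x_h)$ and all $a_i\in Z_{x_i}$, we have $Q_{(x_i,a_i)_i}=Q_{(x_i,\omega_{x_i}a_i)_i}$.

Its *cost* is
$$c(\omega)=\max_{0\le t\le1}c_t(\omega),\qquad c_t(\omega)=\int\Bigl(1-\sum_{a\in Z_x}\pi_a^t\,\pi_{\omega_xa}^{1-t}\Bigr)dx .$$
Let $c_{\rm drop}=\inf_\omega c(\omega)$, with $\inf\emptyset=\infty$, and let $\lambda_{\rm drop}=1/c_{\rm drop}$.

The labels outside $Z_x$ are the witnesses that must be absent at $x$. If they are absent, relabeling by $\omega_x$ leaves the law of the weights unchanged. The integrand in $c_t$ is nonnegative by the arithmetic–geometric mean inequality. If each $\omega_x$ preserves $\pi$, the cost is the $\pi$-weighted volume of the holes.

**Theorem 1 (Sharp threshold).** Let $d\ge2$, let Assumptions 1 and 2 hold, and put $\lambda_c=\max(\lambda_{\rm gen},\lambda_{\rm drop})$.

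(a) If $\lambda<\lambda_c$, every estimator succeeds with probability $o(1)$.

(b) If $\lambda>\lambda_c$, Algorithm A achieves exact recovery in time $n^{1+o(1)}$.

(c) The probability that the genie labels every vertex correctly tends to $1$ if $\lambda>\lambda_{\rm gen}$, and to $0$ if $\lambda<\lambda_{\rm gen}$.

**Theorem 2 (The factor two).** Let $d\ge2$. Among models satisfying Assumptions 1 and 2:

(a) Every model has $\lambda_{\rm gen}\le\lambda_c\le2\lambda_{\rm gen}$.

(b) For every $\varepsilon>0$ there are an order $h$ and an isometry-invariant model with two equally likely communities such that $\lambda_c>(2-\varepsilon)\lambda_{\rm gen}$.

(c) There is a model with $h=3$ and three communities such that $\lambda_c>\lambda_{\rm gen}$.

Let $\nu_d$ be the volume of the unit ball. For distance-dependent pairwise kernels, the CH divergence of [10, 12] is given by
$$\nu_dr^d\,D_+(P_a\|P_b)=\sup_{0<t<1}\int\sum_c\pi_c\Bigl(1-\phi_t\bigl((0,a)(y,c),(0,b)(y,c)\bigr)\Bigr)dy .$$

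**Theorem 3 (Models without a gap).** Under the hypotheses of Theorem 1, $\lambda_c=\lambda_{\rm gen}$ in both of the following cases.

(a) We have $h=2$, and $Q$ depends only on the labels and the distance. In this case $I_{\rm gen}=\lambda\nu_dr^d\min_{a\ne b}D_+(P_a\|P_b)$. When the right side exceeds $1$, exact recovery in time $n^{1+o(1)}$ is possible even if $\inf\phi_{1/2}=0$.

(b) The order is arbitrary, and $Q$ depends only on the labels on tuples of diameter at most $r$.

Even in case (b), geometry changes the threshold. For $h\ge3$, evaluating (1) at $\rho=\lambda\pi$ gives the CH divergence of a non-geometric hypergraph model with the same expected degrees. Whenever that divergence is positive, $I_{\rm gen}$ is strictly smaller. Indeed, slightly thinning $\rho$ on the visibility ball lowers $\mathcal E$ to first order and raises $\mathcal K$ only to second order.

## 3. Exact Recovery Algorithm

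Rescaling lengths, we take $r=1$ in this section and in Appendices A–E. This changes neither $I_{\rm gen}$ nor $\lambda c_{\rm drop}$. Write $\Lambda_s=[-s,s]^d$, and let $\mathcal K_W$ denote $\mathcal K$ with the integral restricted to $W$.

Let $W$ be a translate of $\Lambda_s$ with $s$ an integer. Divide it into cells of side $1/\lceil N^{1/(4d)}\rceil$. The *histogram* $\rho_\eta$ of a finite set $\eta\subset W\times Z$ is constant on each pair (cell, label), and $N\rho_\eta$ gives that pair the same mass as $\eta$. We write $\mathcal K(\eta)=\mathcal K_W(\rho_\eta)$.

For given locations, let $\bar q$ be the sum of $q_\xi$ over their $k^h$ labelings. If these locations carry the weight $X$, the *score* of the labeling $\xi$ is
$$\operatorname{sc}(\xi)=\frac{q_\xi(X)}{\bar q(X)}\mathbf 1\{X\ne\varnothing\}-\frac\theta2\int\frac{q_\xi^2}{\bar q}\,d\mu ,$$
with $0/0=0$. Scores are bounded even when densities vanish.

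Given a labeling $\tau$ of the neighbors of $v$, define
$$L_{ab}(v,\tau)=\sum_\zeta\Bigl[\log\frac{p_{(v,a)\zeta}}{p_{(v,b)\zeta}}(X_{v\zeta})\Bigr]_M .$$
The sum runs over $(h-1)$-sets of neighbors, labeled by $\tau$. The bracket clips to $[-M,M]$, and $\log(0/0)=0$.

For $\lambda>\lambda_c$, fix
$$1<J_0<J<\min(I_{\rm gen},\lambda c_{\rm drop}).\tag{2}$$
The integers $s<\ell$ and the constants $C_0$ and $M$ depend only on the model and on $J_0,J$. They are chosen in Appendices B–D. Fix a cubic grid of *centers* on the torus, with spacing in $[1/2,1]$.

**Algorithm A (Window-based exact recovery).**

*Phase I (Local decoding).* For each center $z$:

1. Stop if $z+\Lambda_{\ell+1}$ contains more than $C_0N$ vertices.
2. Enumerate all labeled sets $S$ of at most $C_0N^{1-1/h}$ vertices in $z+\Lambda_{\ell+1}$.
3. Extend each $S$ to a *candidate* labeling of the *window* $z+\Lambda_\ell$. Give each $v\notin S$ the label that maximizes the total score of the $h$-sets formed by $v$ and $h-1$ vertices of $S$.
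4. Among candidates with $\mathcal K\le J$, let $\tau_z$ maximize the total score of all $h$-sets in the window. Stop if there is no such candidate.

*Phase II (Alignment).*

5. Traverse a spanning tree of the grid. Permute the labels of each $\tau_z$ to minimize its disagreement with its parent $\tau_{z'}$ on $z'+\Lambda_{s-1}$.

*Phase III (Refinement).*

6. For each vertex $v$ with nearest center $z$, output the label $a$ such that $L_{ab}(v,\tau_z)>0$ for all $b\ne a$. If there is none, output any label.

Each center has at most $(C_0kN+1)^{C_0N^{1-1/h}}=n^{o(1)}$ candidates. The remaining work is polylogarithmic per candidate or vertex. The running time is therefore $n^{1+o(1)}$, counting arithmetic operations and evaluations of scores and densities at unit cost.

## 4. Proof Sketch

Complete proofs are in Section 5 and the Appendix.

**Local decoding.** A window contains $O(N)$ labels but of order $N^2$ observations. A labeling that fits the data must therefore induce nearly the true weight law on nearly every $h$-set. In the limit, the joint empirical measure of true and estimated labels satisfies an exact consistency relation, and both marginals have $\mathcal K\le J$.

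The inequality $J<I_{\rm gen}$ forces this relation to be an injective map at almost every location. On some shell around the center, both marginals are nearly typical, and this forces one permissible relabeling along the shell. Any disagreement inside would then be a droplet with $\lambda c(\omega)\le J$, which (2) excludes.

**Refinement.** Only a small fraction of labels in each neighborhood is now wrong. The clipped test tolerates these errors, and its error exponent can be made arbitrarily close to $I_{\rm gen}$.

**Impossibility.** Below either threshold, a bounded box has Bayes error at least $n^{-1+\varepsilon}$, even when the labels around it are revealed. There are $n^{1-o(1)}$ independent boxes.

**The factor two.** Translate a droplet until it first conflicts with itself. The holes of the two copies together then hide the label of a single vertex.

## 5. Examples

We prove Theorem 2(b) and (c). Say that $\rho$ *hides* the pair $a\ne b$ if $Q_{(0,a)\zeta}=Q_{(0,b)\zeta}$ for $\rho^{\otimes(h-1)}$-a.e. $\zeta$. Let $c_{\rm gen}$ be the infimum of the *missing volume*
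$$\int\sum_c\pi_c\mathbf 1\{\rho(y,c)=0\}\,dy$$
over all $\rho$ that hide some pair.

**Lemma 4.** Let $h\ge3$ and replace $Q$ by $\alpha Q$. Then $\lambda_{\rm drop}$ is unchanged, and $\limsup_{\alpha\to\infty}\lambda_{\rm gen}\le1/c_{\rm gen}$.

*Proof.* Droplets do not depend on $\alpha$. Fix $\lambda$, and suppose that $I_{\rm gen}\le1$ for arbitrarily large $\alpha$. Along a subsequence there are a fixed pair $a\ne b$ and densities with
$$\mathcal K(\rho_\alpha)+\alpha\,\mathcal E^{ab}_{1/2}(\rho_\alpha)\le1+1/\alpha,$$
where $\mathcal E$ refers to $Q$. Take a weak limit on a cube containing the visibility ball, and extend it by $\lambda\pi$. By Lemma 5 in Appendix A, this limit hides $a,b$ and has $\mathcal K\le1$. Since $\mathcal K$ is at least $\lambda$ times the missing volume, $\lambda c_{\rm gen}\le1$. ∎

It therefore suffices to compare $c_{\rm gen}$ with the cost of one droplet.

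### 5.1 Approaching the factor two

Let $Z=\{+,-\}$ with the uniform prior, and let $\varepsilon>0$ be small. Choose $s>1$ with $\nu_d(s-1)^d\ge2$, and let $A=\{|x|\le s\}$. Choose $w\in(0,1)$ so that the moat $\mathcal M=\{s<|x|<s+w\}$ has volume at most $\varepsilon$.

Let $U=\{R<|x|<R+\delta_R\}$ have volume $1$. Since $d\ge2$, we have $\delta_R\to0$ as $R\to\infty$. A point $x\in U\cap(U+z)$ satisfies
$$|\langle x/|x|,z\rangle|\le(|z|^2+2R\delta_R+\delta_R^2)/(2R).$$
We can thus fix $R>10s$ with $\delta_R<1$ such that
$$|U\cap(U+z)|\le\varepsilon\qquad\text{whenever }w/4\le|z|\le6s.\tag{3}$$

Put $H=\mathcal M\cup U$. Choose a compact set $H^-\subset H$ with $|H\setminus H^-|\le\varepsilon$. Choose $\delta<w/12$ so that the closed $2\delta$-neighborhood of $H^-$ lies in $H$. Let $c_1,\dots,c_m$ be a $\delta$-net of the ball $\{|c|\le3s\}$, and set $h=m+2$.

For a set of $h$ locations, call $c\in\mathbb R^d$ a *fit* if no member lies in $c+H$. A member is *free* if it lies in $c+A$ for no fit $c$. Two members are *linked* if, for every fit $c$, both or neither lie in $c+A$. Let $\mathbb X$ be a single point. On tuples of diameter at most $4R$, put
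$$Q=1+\#\{\text{free members labeled }+\}+\sum_{\{u,v\}\text{ linked, with equal labels}}|u-v|,$$
and put $Q=0$ otherwise. This kernel is isometry invariant. It is bounded and semialgebraic, so it satisfies Assumption 1.

Exclude both labels on $H$, and exchange them on $A$. For every tuple avoiding $H$, the point $c=0$ is a fit, so the exchange preserves $Q$. This is a droplet of cost $|H|\le1+\varepsilon$.

Now let $\rho$ hide $+,-$, and let $T$ be the set of density points of $\{\rho(\cdot,+)+\rho(\cdot,-)>0\}$. We claim that $|T^c|\ge2-3\varepsilon$.

If the origin is free or linked to another member, changing its label changes $Q$ for a.e. choice of the other locations. This is because their distances from the origin have a joint density. So no tuple of points of $T$, with repetitions allowed and norms below $2R$, can make the origin free or linked under all small perturbations.

Call $c_i$ *empty* if $T$ misses $c_i+H^-$. If two empty points are at distance at least $w/4$, then (3) proves the claim. Assume that there are no such points.

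For each nonempty $c_i$, choose a *probe* in $T\cap(c_i+H^-)$. If a tuple has a member within $\delta$ of every probe, then each of its fits with $|c|\le3s$ is within $\delta$ of an empty point. Consequently some empty point $c_*$ has $|c_*|\le s+\delta$. Otherwise the probes would make the origin free.

Suppose that $T$ contains a point $u$ with $|u-c_*|<s-1$. Form a tuple from the origin, the probes and copies of $u$, and perturb the points other than the origin by less than $\delta$. A fit with $|c|>3s$ has neither $0$ nor $u$ in $c+A$. Every other fit lies within $w/3$ of $c_*$, so it has $u\in c+A$.

If one of these nearby fits has $|c|\le s$, all of them have $|c|<s+w$. Since $0\notin c+\mathcal M$, all of them then have $|c|\le s$. The origin is therefore free or linked to $u$, a contradiction. Hence $T$ misses a ball of volume at least $2$, which proves the claim.

Thus $c_{\rm gen}/c_{\rm drop}\ge(2-3\varepsilon)/(1+\varepsilon)$, and Lemma 4 gives Theorem 2(b). ∎

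### 5.2 A gap for triples

In this example, distances are in the supremum norm $\|\cdot\|$. Let $Z=\{+,-,0\}$, $\mathbb L=10\mathbb Z^d$, and $\mathcal M_g=\{1+g<\|x\|<3-g\}$.

Every axis-parallel cube of side $4$ inside $\Lambda_3$ contains $\Lambda_1$. By continuity and periodicity,
$$c_0:=\min_u|\Lambda_2\setminus(u+\mathbb L+\mathcal M_0)|>0.$$
Choose $g\in(0,1)$ with $|\mathcal M_g|\ge6^d-2^d-c_0/2$. Put $\beta=(g/5)^d$ and $\Gamma=6^d/\beta$. For a large multiple $D$ of $5$, let $\pi_0=\Gamma/(2D)^d$ and $\pi_\pm=(1-\pi_0)/2$.

Call a member $v$ of a triple *exposed* if its label is nonzero and the other members, in some order $u,w$, satisfy the following. The point $u$ has label $0$, $\|u-v\|\le D$, and one of these conditions holds:

(i) $w$ has label $0$, $\|w-v\|\le D$, and $w-u\notin\mathbb L+\Lambda_{2g}$;

(ii) $w$ has a nonzero label, $\|w-v\|\le5$, and $w-u\in\mathbb L+\mathcal M_g$.

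Take $\mathbb X=\{1,2,3\}$. On triples of diameter at most $2D$, define
$$\begin{aligned}Q(\{1\})&=1+\#\{\text{members labeled }0\},\\ Q(\{2\})&=1+\mathbf 1\{\text{the diameter is at most }2\text{ and all labels are equal and nonzero}\},\\ Q(\{3\})&=1+\#\{\text{exposed members labeled }+\},\end{aligned}$$
and let $Q=0$ otherwise.

Exchange $+$ and $-$ on $\Lambda_1$, exclude them on $\mathcal M_0$, and exclude $0$ on $\Lambda_{D+1}\setminus(\mathbb L+\Lambda_g)$. No member in $\Lambda_1$ is then exposed. Almost every triple of nonzero labels with diameter at most $2$ lies entirely inside or entirely outside $\Lambda_1$. So this is a droplet. Its cost is at most
$$|\mathcal M_0|+\pi_0\bigl((2D+2)^d-\beta(2D)^d\bigr)\longrightarrow\Gamma-2^d\qquad(D\to\infty).$$

A density hiding $0$ and a nonzero label must vanish a.e. on $\Lambda_{2D}$. To see this, apply $Q(\{1\})$ to two points near a density point of its support. Its missing volume therefore tends to infinity with $D$.

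Suppose instead that $\rho$ hides $+,-$. By $Q(\{2\})$, both signs are missing on $\Lambda_2$. If label $0$ is missing throughout $\Lambda_D$, the missing volume is at least $\Gamma$.

Otherwise, (i) shows that any two density points of $\{\rho(\cdot,0)>0\}\cap\Lambda_D$ differ by an element of $\mathbb L+\Lambda_{2g}$. Each coordinate of these points lies, modulo $10$, in an interval of length $2g$. Label $0$ thus occupies at most a fraction $\beta$ of $\Lambda_D$. By (ii), for some $u$ both signs are missing on $\Lambda_5\cap(u+\mathbb L+\mathcal M_g)$, which has volume $|\mathcal M_g|$. The missing volume is therefore at least
$$\Gamma(1-\beta)+(1-\pi_0)(|\mathcal M_g|+c_0)\ge\Gamma-2^d+c_0/2-o(1).$$
So $c_{\rm gen}>c_{\rm drop}$ for large $D$, and Lemma 4 gives Theorem 2(c). ∎

## 6. Discussion and Open Problems

Under our assumptions and for $d\ge2$, exact recovery has two obstructions: ambiguous vertices and droplets. Distance-dependent pairwise models are governed by the first. For higher orders, missing witnesses can obstruct exact recovery up to twice the genie threshold, but no further.

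The order in Theorem 2(b) grows as the ratio approaches two, and we do not know the largest ratio at a fixed order. Our example of order three is not rotation invariant. Whether an isometry-invariant example of that order exists is open.

We do not treat $\lambda=\lambda_c$, dimension one, or domains with boundary. The window size in Algorithm A comes from a compactness argument and is not explicit. We also do not analyze the greedy rule of [12].

## Appendix A. Preliminaries

The letters $c,C$ denote positive constants that do not depend on $n$.

The function $e_t$ is nonnegative and concave in $t$, and it vanishes exactly when $Q_\xi=Q_{\xi'}$. It is a.e. continuous in the locations and uniformly bounded. For $h=2$, boundedness follows from $e_t\le2e_{1/2}$ and Assumption 2. Uniformly in all arguments,
$$-\log\phi_t=\theta\,(e_t+o(1)).\tag{4}$$
This is exact for $h=2$. For $h\ge3$ it follows from $\phi_t=1-\theta e_t+O(\theta^2)$.

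Every nonnegative concave function $f$ on $(0,1)$ satisfies
$$\max_{[\kappa,1-\kappa]}f\ge(1-\kappa)\sup_{(0,1)}f,\qquad 0<\kappa<1/2.\tag{5}$$

For two labelings of the same locations, put
$$\Delta(\xi,\xi')=\tfrac12\int(q_\xi-q_{\xi'})^2/\bar q\,d\mu.$$
The integrand is a Lipschitz function of the $k^h$ densities. So $\Delta$ is bounded and a.e. continuous, and it vanishes exactly when $Q_\xi=Q_{\xi'}$. If $\xi$ is the true labeling, direct calculation gives
$$\mathbb E[\operatorname{sc}(\xi)-\operatorname{sc}(\xi')]=\theta\Delta(\xi,\xi'),\qquad|\operatorname{sc}(\xi')|\le C,\qquad\mathbb E\operatorname{sc}(\xi')^2\le C\theta.\tag{6}$$

**Lemma 5.** Let $W$ be a fixed cube.

(i) If $\mathcal K_W(\rho_n)$ is bounded, so is the mass of $\rho_n$. If moreover $\rho_n\to\rho$ weakly, then $\rho$ has a density and $\mathcal K_W(\rho)\le\liminf\mathcal K_W(\rho_n)$.

(ii) Suppose that $\rho_n\to\rho$ weakly and that $\rho$ has a density. Then $\int F\,d\rho_n^{\otimes j}\to\int F\,d\rho^{\otimes j}$ for every bounded, a.e. continuous $F$. This holds for any finite set of marks.

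(iii) The true labeled configuration $\eta^*$ in $W$ satisfies $\mathbb P(\rho_{\eta^*}=\rho)\le n^{-\mathcal K_W(\rho)}$. There are $n^{o(1)}$ histograms with at most $CN$ points, and $\mathbb P(\mathcal K(\eta^*)>J)\le n^{-J+o(1)}$ for each $J>0$.

*Proof.* Part (i) follows from the variational formula for relative entropy,
$$\mathcal K_W(\rho)=\sup_{f\text{ continuous}}\Bigl\{\int f\,d\rho-\lambda\int_W\sum_a\pi_a(e^{f(x,a)}-1)\,dx\Bigr\},$$
whose right side is infinite for measures without a density. Part (ii) is the portmanteau theorem.

The first bound in (iii) follows from the Poisson probabilities and $j!\ge(j/e)^j$. There are $O(N^{1/4})$ cells, which gives the count. Finally, $\mathbb P(|\eta^*|>CN)\le n^{-J}$ for large $C$. ∎

We use this lemma together with three observations. First, $\eta_n/N$ and its histogram have the same weak limits, because the cells shrink. Second, tuples with a repeated point are negligible in (ii) when the atoms tend to zero. Third, by translation invariance, $e_t$ and $\Delta$ remain a.e. continuous when their first location is fixed at the origin.

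Recentering a density and extending it by $\lambda\pi$ gives the following consequence of (1). Suppose that $a\ne b$ and that $W$ contains the unit ball around $x$. Then
$$Q_{(x,a)\zeta}=Q_{(x,b)\zeta}\ \text{ for }\rho^{\otimes(h-1)}\text{-a.e. }\zeta\quad\Longrightarrow\quad\mathcal K_W(\rho)\ge I_{\rm gen}.\tag{7}$$

## Appendix B. Uniqueness in a window

A *coupling* on $W$ is an integrable density $\gamma$ on $W\times Z\times Z$. Denote its two marginals on $W\times Z$ by $\gamma^1,\gamma^2$, and put
$$S_x=\{(a,b):\gamma(x,a,b)>0\}.$$
Call $\gamma$ *consistent* if $Q_{(x_i,a_i)_i}=Q_{(x_i,b_i)_i}$ for $\gamma^{\otimes h}$-a.e. tuple. Equivalently, $\int\Delta\,d\gamma^{\otimes h}=0$. By Lemma 5(ii), consistency passes to weak limits that have a density.

**Lemma 6 (No mixing).** Let $\gamma$ be consistent, with $\mathcal K_W(\gamma^1),\mathcal K_W(\gamma^2)<I_{\rm gen}$. For a.e. $x$ whose unit ball lies in $W$, the set $S_x$ is the graph of an injective map on a subset of $Z$.

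*Proof.* Suppose that $(a,c),(b,c)\in S_x$, with $a\ne b$, on a set of positive volume. By Fubini's theorem, for a.e. such $x$,
$$Q_{(x,a)\zeta}=Q_{(x,c)\zeta'}=Q_{(x,b)\zeta}\qquad\text{for }\gamma^{\otimes(h-1)}\text{-a.e. }(\zeta,\zeta').$$
This contradicts (7) for $\gamma^1$. The case $(c,a),(c,b)\in S_x$ is symmetric. ∎

**Lemma 7 (Rigidity).** Suppose that $I_{\rm gen}>0$. There is $\varepsilon_0>0$ with the following property. If $\gamma$ is consistent on $\Lambda_5$ and $\mathcal K_{\Lambda_5}(\gamma^1)+\mathcal K_{\Lambda_5}(\gamma^2)\le\varepsilon_0$, then some $\omega\in\Omega$ satisfies $S_x\subseteq\operatorname{graph}\omega$ for a.e. $x\in\Lambda_2$.

*Proof.* Regard $F_{x,a}:\zeta\mapsto q_{(x,a)\zeta}$ as an element of $L^1((\mathbb R^d\times Z)^{h-1}\times\mathbb X)$. By continuity of translations in $L^1$, the map $x\mapsto F_{x,a}$ is uniformly continuous. By translation invariance and (7) with $\rho=\lambda\pi$,
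$$\|F_{x,a}-F_{x,b}\|_1\ge c\qquad\text{for all }x\text{ and }a\ne b.\tag{8}$$

First assume that $\gamma^1=\gamma^2=\lambda\pi$. By Lemma 6, for a.e. $x\in\Lambda_4$, the set $S_x$ is the graph of a permutation $\omega_x$ that preserves $\pi$. Relabeling each $(y,c)$ with $y\in\Lambda_4$ as $(y,\omega_yc)$ induces a linear isometry $\mathcal U$ of our $L^1$ space. Consistency says that
$$F_{x,a}=\mathcal UF_{x,\omega_xa}\qquad\text{for a.e. }x\in\Lambda_3.$$
For two such points $x,x'$, the norm $\|F_{x,\omega_xa}-F_{x,\omega_{x'}a}\|_1$ therefore tends to zero uniformly as $|x-x'|\to0$. By (8), $\omega_x=\omega_{x'}$ whenever $|x-x'|$ is small enough. So $\omega_x$ equals one permutation $\omega$ a.e. on $\Lambda_3$. Consistency and translation invariance show that $\omega\in\Omega$.

Now suppose that the lemma fails for a sequence $\gamma_j$ whose two costs tend to zero. Since $\mathcal K(\rho)\ge\int(\sqrt\rho-\sqrt{\lambda\pi})^2$, both marginals converge to $\lambda\pi$ in $L^1$. A subsequence converges weakly to a coupling of the kind just treated. Let $\omega$ be its permutation.

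The mass of $\gamma_j$ on $\Lambda_3$ outside the graph of $\omega$ tends to zero. Hence
$$G_j=\{(y,c)\in\Lambda_3\times Z:\gamma_j(y,c,\omega c)=0\}$$
has measure tending to zero.

By assumption, for some $b\ne\omega a$ we have $\gamma_j(x,a,b)>0$ on a subset of $\Lambda_2$ of positive volume. For a.e. $x$ in this subset and a.e. $\zeta$ avoiding $G_j$,
$$Q_{(x,a)\zeta}=Q_{(x,b)\,\omega\zeta}=Q_{(x,\omega^{-1}b)\zeta}.$$
Thus $\|F_{x,a}-F_{x,\omega^{-1}b}\|_1\le C|G_j|$, contradicting (8) for large $j$. ∎

**Proposition 8 (Uniqueness).** Let $0<J<\min(I_{\rm gen},\lambda c_{\rm drop})$. For every integer $s\ge1$ there is an integer $\ell>s$ with the following property. If $\gamma$ is consistent on $\Lambda_\ell$ and both marginals have $\mathcal K_{\Lambda_\ell}\le J$, then some $\omega\in\Omega$ satisfies $S_x\subseteq\operatorname{graph}\omega$ for a.e. $x\in\Lambda_s$.

*Proof.* Take $\varepsilon_0<\lambda\min_a\pi_a$ as in Lemma 7. Choose an integer $m>2J/\varepsilon_0$, and set $\ell=s+10m+5$. Consider the shells
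$$\{j-5\le\|x\|_\infty\le j+5\},\qquad j=s+10,\ s+20,\dots,s+10m.$$
On one of them, the costs of the two marginals sum to at most $\varepsilon_0$.

For this $j$, apply Lemma 7 to each cube $z+\Lambda_5$ with $z\in\mathbb Z^d$ and $\|z\|_\infty=j$. Since $\varepsilon_0<\lambda\min_a\pi_a$, every label has positive $\gamma^1$-mass in every unit cube of the shell. Neighboring points $z$ therefore give the same permutation. These points form a connected set because $d\ge2$. Hence one $\omega\in\Omega$ works on all of $\{j-1\le\|x\|_\infty\le j\}$.

Applying $\omega^{-1}$ to the second labels preserves consistency and the costs. So we may assume that $\omega$ is the identity.

For $x\in\Lambda_j$, let $\omega_x$ be the injective map with graph $S_x$, given by Lemma 6. Outside $\Lambda_j$, let $\omega_x$ be the identity on $Z$. A tuple of diameter at most $1$ either lies in $\Lambda_j$ or contains no location where a label is moved. So this family satisfies conditions 1 and 3 of Definition 2.

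Write $u_a=\gamma(x,a,\omega_xa)$. Using $u\log(u/v)-u\ge-v$, we obtain for every $t\in[0,1]$
$$J\ge t\mathcal K_{\Lambda_j}(\gamma^1)+(1-t)\mathcal K_{\Lambda_j}(\gamma^2)=\int_{\Lambda_j}\Bigl[\lambda+\sum_{a\in Z_x}\Bigl(u_a\log\frac{u_a}{\lambda\pi_a^t\pi_{\omega_xa}^{1-t}}-u_a\Bigr)\Bigr]dx\ge\lambda c_t\bigl((\omega_x)_x\bigr).$$
Since $J<\lambda c_{\rm drop}$, the family is not a droplet. Condition 2 must therefore fail, which is the claim. ∎

## Appendix C. Almost exact recovery in Phases I and II

Assume (2). Choose $s\ge2$ so large that $m_a:=\lambda\pi_a|\Lambda_{s-1}|$ satisfies $m_a>1$ and $m_a-1-\log m_a>J_0$ for every $a$. Take $\ell$ from Proposition 8.

Call a center $z$ *typical* if the true configuration in $z+\Lambda_{\ell+1}$ has $\mathcal K\le J_0$. By Lemma 5(iii), all centers are typical with probability $1-o(1)$. By Lemma 5(i), we can choose $C_0$ so that typical centers pass Step 1. By Jensen's inequality, a typical center has at least $N$ vertices of each label in $z+\Lambda_{s-1}$.

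**Proposition 9.** Fix $\delta>0$, and condition on the locations and true labels around a typical center $z$. With probability $1-o(1/n)$, uniformly in the conditioning, $\tau_z$ is defined and there is $\omega_z\in\Omega$ such that $\tau_z$ differs from $\omega_z\circ\sigma^*$ on at most $\delta N$ vertices of $z+\Lambda_s$.

*Proof.* Take $z=0$, and let $\eta^*$ be the true configuration in $\Lambda_{\ell+1}$.

*A good candidate exists.* Put $p=N^{-1/h}$. From each pair (cell, label) containing $j$ points of $\eta^*$, select $\lfloor pj\rfloor$ points, without looking at the weights. Let $S$ be the resulting set with its true labels. It is enumerated in Step 2.

We claim that, for large $n$, all $x\in\Lambda_\ell$ and all $a\ne b$,
$$\sum_{\zeta\subseteq S,\ |\zeta|=h-1}\Delta\bigl((x,a)\zeta,(x,b)\zeta\bigr)\ge c\,(pN)^{h-1}.\tag{9}$$
Otherwise, take a sequence along which the sum divided by $(pN)^{h-1}$ tends to zero. Pass to a subsequence with $a,b$ fixed, $x_n\to x$ and $\eta_n^*/N\to\rho$. Rounding loses $O(N^{1/4})=o(pN)$ points, so also $S_n/(pN)\to\rho$. Lemma 5 gives $\mathcal K_{\Lambda_{\ell+1}}(\rho)\le J_0$. Applied after recentering at $x_n$, it also gives the hypothesis of (7). This contradicts $J_0<I_{\rm gen}$.

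By (6) and (9), in Step 3 the true label of a vertex outside $S$ beats any given wrong label by at least $c\theta(pN)^{h-1}=cN^{1/h}$ in expectation. The variance of this difference is $O(N^{1/h})$. By Chebyshev's inequality, the vertex is mislabeled with probability $O(N^{-1/h})$.

Different vertices use different $h$-sets, so these errors are independent. The probability of more than $N/\sqrt{\log N}$ errors is at most
$$2^{C_0N}(CN^{-1/h})^{N/\sqrt{\log N}}=o(1/n).$$
We may therefore assume that the resulting candidate $\tau^\circ$ has $o(N)$ errors.

For fixed locations, $\mathcal K$ depends on the labels only through
$$\sum_{\text{cells}}\frac{\#\text{vertices in the cell}}N\,\mathrm{KL}(\text{label frequencies in the cell}\,\|\,\pi).$$
The function $\mathrm{KL}(\cdot\|\pi)$ has a concave modulus of continuity on the simplex. By Jensen's inequality, changing $o(N)$ labels changes the sum by $o(1)$. So $\tau^\circ$ has $\mathcal K\le J_0+o(1)\le J$ and is considered in Step 4.

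*The chosen candidate is nearly consistent.* By (6), the total score of a fixed labeling is a sum of independent bounded terms, with variance $O(\theta N^h)=O(N^2)$. Bernstein's inequality bounds the probability of a deviation larger than $N^{7/4}$ by $2e^{-cN^{3/2}}$. There are at most $k^{C_0N}$ labelings. Hence all total scores are within $N^{7/4}$ of their means with probability $1-o(1/n)$.

The mean score of $\tau$ equals that of $\sigma^*$ minus $\theta\sum\Delta(\sigma^*,\tau)$, where the sum runs over the $h$-sets in the window. For $\tau^\circ$ this deficit is $o(N^2)$. Since $\tau_z$ scores at least as well as $\tau^\circ$,
$$N^{-h}\sum\Delta(\sigma^*,\tau_z)=o(1).\tag{10}$$

*Conclusion.* Suppose that the assertion fails along a sequence of configurations and outputs satisfying (10). Divide the counting measure of the triples $(v,\sigma^*(v),\tau_z(v))$ in the window by $N$, and take a weak limit. By Lemma 5, the limit is a consistent coupling whose marginals have cost at most $J$.

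Proposition 8 provides $\omega\in\Omega$ such that the closed set $\Lambda_s\times\{(a,b):b\ne\omega a\}$ has limiting mass zero. This set therefore contains $o(N)$ triples, a contradiction. ∎

Take $\delta<1/4$. With probability $1-o(1)$, Proposition 9 applies at every center. For neighboring centers $z,z'$, the cube $z'+\Lambda_{s-1}$ lies in both $z+\Lambda_s$ and $z'+\Lambda_s$. The correct relative permutation leaves at most $2\delta N$ disagreements there. Any other permutation leaves at least $N-2\delta N$.

Phase II thus selects the correct permutations. After it, there is a single $\omega_0\in\Omega$ such that
$$\#\{v\in z+\Lambda_s:\tau_z(v)\ne\omega_0\sigma^*(v)\}\le\delta N\qquad\text{for every center }z.\tag{11}$$

## Appendix D. Refinement

For a labeled configuration $\eta$ around the origin, and for fixed $a\ne b$ and $\kappa$, write
$$F_n(\eta)=\max_{\kappa\le t\le1-\kappa}\frac1N\sum_{\zeta\subseteq\eta,\ |\zeta|=h-1}-\log\phi_t\bigl((0,a)\zeta,(0,b)\zeta\bigr).$$
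Suppose that $\eta_n/N$ converges weakly to a density $\rho$. By (4) and Lemma 5(ii), the normalized sum converges to $\mathcal E_t^{ab}(\rho)$ for each $t$. Concavity makes this convergence uniform on $[\kappa,1-\kappa]$. Hence
$$F_n(\eta_n)\to\max_{\kappa\le t\le1-\kappa}\mathcal E_t^{ab}(\rho).\tag{12}$$

**Lemma 10.** If $I_{\rm gen}>1$, there are $M,\varepsilon,\delta>0$ with the following property. Insert a vertex $v$ with label $a$, and let $b\ne a$. With probability $1-O(n^{-1-\varepsilon})$, we have $L_{ab}(v,\tau)>0$ for every $\tau$ that mislabels at most $\delta N$ neighbors of $v$.

*Proof.* Put $v$ at the origin, and condition on the other marked points $\eta^*$ in $\Lambda_1$. Outside an event of probability $n^{-2}$, there are at most $C_1N$ of them.

Let $Y$ be one unclipped summand of $L_{ab}(v,\sigma^*)$, and take $M\ge1$. For $t\in[\kappa,1-\kappa]$,
$$\mathbb E\,e^{-(1-t)[Y]_M}\le\phi_t+e^{-\kappa M}\,\mathbb P(Y>M)\le\phi_t\exp(C\theta e^{-\kappa M}).$$
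Here we used that $\phi_t$ is bounded below. For $h\ge3$ we also used that the weight $\varnothing$ gives $|Y|=O(\theta)$, so that $\mathbb P(Y>M)=O(\theta)$. There are $O(N^{h-1})$ independent summands, and Markov's inequality gives
$$\mathbb P\bigl(L_{ab}(v,\sigma^*)\le\varepsilon N\mid\eta^*\bigr)\le n^{-F_n(\eta^*)+\varepsilon+Ce^{-\kappa M}}.$$

Taking weak limits of near minimizers, and using Lemma 5(i), (12) and (5), we find
$$\liminf_n\ \inf_\eta\{\mathcal K(\eta)+F_n(\eta)\}\ge(1-\kappa)I_{\rm gen}.$$
Summing over histograms with Lemma 5(iii) now yields
$$\mathbb P\bigl(L_{ab}(v,\sigma^*)\le\varepsilon N\bigr)\le n^{-2}+n^{-(1-\kappa)I_{\rm gen}+\varepsilon+Ce^{-\kappa M}+o(1)}.$$
Choose $\kappa$, then $M$, then $\varepsilon<1$, so that this is $O(n^{-1-\varepsilon})$.

It remains to change the labels on a set $B$ of at most $\delta N$ neighbors. For $h=2$, this changes $L_{ab}$ by at most $2M\delta N$.

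For $h\ge3$, the summands with weight $\varnothing$ change by $O(\delta N)$ in total. The number of $h$-sets that contain $v$, meet $B$ and have a weight in $\mathbb X$ is a sum of independent indicators with mean at most $C\delta N$. It exceeds $\varepsilon N/(4M)$ with probability at most
$$(4eCM\delta/\varepsilon)^{\varepsilon N/(4M)}.$$
For small $\delta$, this is at most $2^{-C_1N}n^{-2}$, so we can take a union bound over $B$.

In both cases, for small $\delta$, the total change is less than $\varepsilon N$. ∎

*Proof of Theorem 1(b).* The Mecke equation [15, Theorem 4.1] states that the expected number of vertices with a given property is $\lambda n$ times the probability that an inserted vertex, with an independent label from $\pi$, has that property. Hence the conclusion of Lemma 10 holds at all vertices with probability $1-o(1)$.

Apply (11) with this $\delta$, decreased below $1/4$ if necessary. The unit ball around a vertex lies in $z+\Lambda_s$ for its nearest center $z$. Permissibility gives, almost surely,
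$$L_{\omega_0a,\omega_0b}(v,\tau_z)=L_{ab}(v,\omega_0^{-1}\tau_z).$$
Since $L_{ab}=-L_{ba}$, Phase III outputs $\omega_0\circ\sigma^*$. ∎

Lemma 10 uses only $I_{\rm gen}>1$. The genie errs on an inserted vertex no more often than the clipped test with $\tau=\sigma^*$. The Mecke equation therefore also proves the first half of Theorem 1(c).

## Appendix E. Impossibility

Place $m=\Theta(n/N)$ disjoint translates of a fixed cube in the torus. Inside each, take the corresponding translate of a *core* at distance greater than $1$ from the cube's boundary. Reveal all labels outside the cores.

The posterior distribution of the remaining labels is a product over the cubes. Each factor depends only on the data in its cube, and these data are independent. Let $p_n$ be the Bayes error for labeling one core. Any estimator then equals $\sigma^*$ with probability at most $(1-p_n)^m$, and it succeeds with probability at most $|\Omega|(1-p_n)^m$. It suffices to show that $p_n\ge n^{-1+\varepsilon}$ for some $\varepsilon>0$.

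**Case 1: $\lambda<\lambda_{\rm gen}$.** Choose $a\ne b$ and $\rho$ such that $\mathcal K(\rho)+E<1$, where $E=\sup_t\mathcal E_t^{ab}(\rho)$. We may take $\rho=\lambda\pi$ outside the unit ball.

Use the cube $\Lambda_2$, with a central cube of volume $1/N$ as its core. With probability $\lambda e^{-\lambda}$, the core contains exactly one vertex. Condition on this event and on the location $x=o(1)$ of that vertex. Let $\eta$ be the marked configuration in the rest of $\Lambda_2$.

Let $\mathbb Q$ be the Poisson law of intensity $N\rho$ for $\eta$. Under $\mathbb Q$, we have $\eta/N\to\rho$ in probability. By (12), for large $C$ the event
$$G=\{|\eta|\le CN,\ F_n(\eta-x)\le E+\kappa\}$$
has $\mathbb Q$-probability $1-o(1)$, uniformly in $x$. Moreover,
$$\mathbb Q(G)\log\frac1{\mathbb P(G)}\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2\le N\mathcal K(\rho)+\log2 .$$
Hence $\mathbb P(G)\ge n^{-\mathcal K(\rho)-o(1)}$.

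Fix $\eta\in G$. Let $f,f'$ be the joint densities of the weights involving the core vertex when its label is $a$ or $b$, respectively. The conditional Bayes error is at least $\min(\pi_a,\pi_b)\int\min(f,f')$.

The function $\psi(t)=\log\int f^tf'^{1-t}$ is convex and nonpositive. Let $t$ minimize it on $[\kappa,1-\kappa]$, so that $\psi(t)\ge-N(E+\kappa)$. Under the product law with density proportional to $f^tf'^{1-t}$, the variable $Y=\log(f/f')$ has mean $\psi'(t)$.

Its variance is $O(N)$, because each $h$-set contributes $O(\theta)$. This follows from $u^tv^{1-t}\log^2(u/v)\le C_\kappa(u+v)$ and, for $h\ge3$, from the $O(\theta)$ bound on the log-likelihood ratio at $\varnothing$. We also have
$$\int\min(f,f')=e^{\psi(t)}\,\mathbb E_t\min\bigl(e^{(1-t)Y},e^{-tY}\bigr).$$

If $t$ is interior, then $\psi'(t)=0$. If $t=\kappa$, convexity gives $0\le\psi'(t)\le-\psi(t)/(1-\kappa)$. The other endpoint is symmetric. In all three cases, Chebyshev's inequality gives
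$$\int\min(f,f')\ge\tfrac12\exp\Bigl(\frac{\psi(t)}{1-\kappa}-O(\sqrt N)\Bigr).$$
Thus $p_n\ge n^{-\mathcal K(\rho)-(E+\kappa)/(1-\kappa)-o(1)}$, which suffices for small $\kappa$.

The same lower bound applies to the event that the core has exactly one vertex and the genie mislabels it. These events are independent across cubes. This proves the second half of Theorem 1(c).

**Case 2: $\lambda<\lambda_{\rm drop}$.** Choose a droplet with $\lambda c(\omega)<1$, and a core outside which $\omega_x$ is the identity on $Z$. Let $G$ be the event that every marked point $(x,a)$ in the core has $a\in Z_x$, and that at least one has $\omega_xa\ne a$.

On $G$, applying the droplet produces a different labeling that almost surely has the same likelihood. Its prior probability is multiplied by $e^{-Y}$, where
$$Y=\sum_{(x,a)\text{ in the core}}\log(\pi_a/\pi_{\omega_xa}).$$
For fixed locations this operation is injective, so each labeling belongs to at most two of the resulting pairs. An estimator must miss at least one member of each pair. Therefore
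$$p_n\ge\tfrac12\,\mathbb E\bigl[\mathbf 1_G\min(1,e^{-Y})\bigr].$$

Let $t\in[0,1]$ maximize $c_t(\omega)$. Change measure on the core to the Poisson process with intensity $\lambda N\pi_a^t\pi_{\omega_xa}^{1-t}\mathbf 1\{a\in Z_x\}$. This gives
$$p_n\ge\tfrac12\,n^{-\lambda c(\omega)}\,\mathbb E_t\bigl[\mathbf 1_G\min(e^{(1-t)Y},e^{-tY})\bigr].$$
Under the new law, $G$ has probability $1-o(1)$. The variable $Y$ has variance $O(N)$ and mean $-\lambda N\,\partial_tc_t(\omega)$. This mean is zero if $0<t<1$, nonnegative if $t=0$, and nonpositive if $t=1$. By Chebyshev's inequality, the last expectation is at least $e^{-O(\sqrt N)}$.

Hence $p_n\ge n^{-\lambda c(\omega)-o(1)}$. This completes the proof of Theorem 1. ∎

## Appendix F. Comparison of the two thresholds

*Proof of Theorem 2(a).* Fix a droplet, and let $S_x$ be the graph of $\omega_x$. Say that two such graphs *conflict* if a pair in one and a pair in the other agree in exactly one coordinate. Put
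$$f(z)=\bigl|\{x:S_x\text{ and }S_{x+z}\text{ conflict}\}\bigr|.$$
The map $x\mapsto S_x$ takes finitely many values and is constant outside a bounded set. So $f$ is finite, and it is continuous by continuity of translations in $L^1$. We have $f(0)=0$. For large $|z|$ we have $f(z)>0$, because a moved label conflicts with the identity. Given $\varepsilon>0$, we can therefore choose $z$ with $0<f(z)<\varepsilon$.

Replacing every $\omega_x$ by its inverse gives a droplet with the same cost and the same conflicts. We may thus assume that, for some $a\ne b$ and $c$,
$$(a,c)\in S_x,\qquad(b,c)\in S_{x+z}$$
on a set of $x$ of positive volume.

For a.e. such $x$, translation invariance and condition 3 of Definition 2 give
$$Q_{(0,a)(y_i,a_i)_i}=Q_{(0,c)(y_i,b_i)_i}=Q_{(0,b)(y_i,a_i)_i}$$
for a.e. $(y_2,\dots,y_h)$ and all $(a_i,b_i)\in S_{x+y_i}\cap S_{x+z+y_i}$. Fix one such $x$.

Let $\rho(y,a')=\lambda\pi_{a'}$ if $a'$ is the first coordinate of a pair in $S_{x+y}\cap S_{x+z+y}$, and let $\rho(y,a')=0$ otherwise. Then $\mathcal E_t^{ab}(\rho)=0$ for all $t$. Where the two graphs do not conflict, the retained labels are exactly $Z_{x+y}\cap Z_{x+z+y}$. Hence
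$$I_{\rm gen}\le\mathcal K(\rho)\le\lambda\Bigl(2\int(1-\pi(Z_y))\,dy+f(z)\Bigr)\le\lambda\bigl(2c_1(\omega)+\varepsilon\bigr).$$
It follows that $I_{\rm gen}\le2\lambda c_{\rm drop}$. Taking $\lambda\downarrow\lambda_{\rm gen}$ gives $\lambda_{\rm drop}\le2\lambda_{\rm gen}$. ∎

*Proof of Theorem 3.* Fix a droplet, and let $A$ be the set where it moves a label. We claim that, for a.e. $x\in A$, there is an even function $g:\mathbb R^d\to[0,1]$, supported in the ball of radius $r$, such that
$$\lambda\int g\ge I_{\rm gen},\qquad1-\pi(Z_y)\ge g(y-x)\quad\text{for a.e. }y\notin A.\tag{13}$$
Let $\omega_xa=b\ne a$.

In case (a), let $g(y)$ be the prior mass of the labels $c$ with $Q_{(0,a)(y,c)}\ne Q_{(0,b)(y,c)}$. Deleting these marked points from $\lambda\pi$ hides $a,b$, which gives the first inequality. Condition 3 of Definition 2 and Fubini's theorem give the second.

In case (b), call $T\subseteq Z$ *blind* if some two distinct labels have the same kernel values with every choice of $h-1$ labels from $T$. On the ball of radius $r$, let $g$ be the minimum of $1-\pi(T)$ over blind sets $T$. Retaining only a minimizing set on this ball proves the first inequality.

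For the second, let $x\in A$ and $y\notin A$ be density points of their level sets of $\omega_\cdot$, with $|x-y|<r$. Apply condition 3 to one point near $x$ and $h-1$ points near $y$. It shows that $Z_y$ is blind. This proves (13).

Let $u_-$ and $u_+$ be the essential infimum and supremum of the first coordinate on $A$. Apply (13) at points of $A$ whose first coordinates approach $u_+$. Since each $g$ is even, bounded by $1$ and supported in a fixed ball,
$$\lambda\int_{y_1>u_+}(1-\pi(Z_y))\,dy\ge I_{\rm gen}/2 .$$
The same bound holds on $\{y_1<u_-\}$. On these two disjoint sets, the integrand of $c_t(\omega)$ equals $1-\pi(Z_y)$, and it is nonnegative elsewhere. Thus $\lambda c(\omega)\ge I_{\rm gen}$, and so $\lambda_{\rm drop}\le\lambda_{\rm gen}$.

It remains to evaluate (1) for $h=2$. Fix $a\ne b$, and let
$$H_t=\lambda\int\sum_c\pi_c\Bigl(1-\phi_t\bigl((0,a)(y,c),(0,b)(y,c)\bigr)\Bigr)dy .$$
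For fixed $t$, pointwise minimization gives $\min_\rho\{\mathcal K(\rho)+\mathcal E_t^{ab}(\rho)\}=H_t$. The minimum is attained at $\rho_t(y,c)=\lambda\pi_c\phi_t$. So the infimum in (1) is at least $\sup_tH_t$.

Conversely, let $t$ maximize $H$ on $[\kappa,1-\kappa]$. The concave function $u\mapsto\mathcal E_u^{ab}(\rho_t)$ has derivative $H'_t$ at $u=t$. Hence $t$ also maximizes this function on that interval. By (5),
$$\mathcal K(\rho_t)+\sup_u\mathcal E_u^{ab}(\rho_t)\le H_t/(1-\kappa).$$
Letting $\kappa\to0$ proves the formula.

Finally, suppose that $\inf\phi_{1/2}=0$. Replace the weight of each visible pair by a new erasure symbol, independently with probability $\varepsilon$. The resulting model satisfies Assumption 2, and every CH divergence is multiplied by $1-\varepsilon$. For small $\varepsilon$, Theorem 1(b) applies. ∎
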